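\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{times}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Ac}{\widetilde{A}}
\newcommand{\Ld}{\Lambda^{\dagger}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\M}{\mathcal{M}}

\title{\LARGE \bf
A Short Proof of the Positive-Real Characterisation\\
for Safety Filters of Full Relative Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A safety filter for a linear system with one affine constraint switches
between a nominal and a filtered mode. For constraints of full relative
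degree, Lawan, Carrasco and Su proved that three conditions are equivalent:
the modes have a strong common quadratic Lyapunov function, the ratio of
their characteristic polynomials is strongly strictly positive real, and a
strict linear matrix inequality is feasible. Their proof invokes the circle
criterion and its converse, the Kalman--Yakubovich--Popov lemma, the Nyquist
criterion and a passivity theorem. We give a short proof that invokes none of
these and depends on the zeros of one polynomial. A real zero yields two
vectors that rule out a common quadratic Lyapunov function. If there is no
real zero, a product over the quadratic factors and one polynomial division
yield a strict solution of the inequality in closed form. The two
nondegeneracy hypotheses of the original theorem are not needed.
\end{abstract}

\section{Introduction}

A safety filter built from a control barrier function replaces a nominal
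input by the nearest input that satisfies a barrier inequality
\cite{ames,xiao}. With a linear plant, a linear nominal controller and one
affine constraint, the closed loop has two modes, and a common quadratic
Lyapunov function for them certifies its stability \cite{mestres}. It is not
enough that each mode be stable, as shown by an example of Marchese
\emph{et al.} that is analysed in \cite[Sec.~V]{lawan}.

Lawan, Carrasco and Su \cite[Thm.~1]{lawan} determined when such a function
exists if the relative degree of the constraint equals the order of the
plant. They identify a transfer function, check that its realisation is
minimal, and then apply four results: the necessary and sufficient form of
the circle criterion \cite{unifying}, the Kalman--Yakubovich--Popov (KYP)
lemma, the Nyquist criterion, and the equivalence of strong strict positive
realness with very strict passivity. Most of the difficulty lies in the first
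two.

Both have several proofs; see \cite{history} for the history of the KYP
lemma. Shorten and Narendra \cite{shorten} turned the circle criterion into a
spectral test on the product of the two matrices. King and Nathanson
\cite{king} reproved that test without the KYP lemma, by separating convex
cones and solving a moment problem. Rantzer's short proof of the KYP lemma
\cite{rantzer} combines convex separation with a matrix decomposition. The
recent proof of its non-strict form by Vladu \emph{et al.} \cite{vladu}
combines separation with a decomposition of matrix trajectories.

The closest earlier work is the polynomial approach of Kalman \cite{kalman}
and Brockett and Willems \cite{brockett}, in the two-variable form developed
by Willems and Trentelman \cite{qdf} and applied to the KYP lemma in
\cite{geest}. Gusev \cite{gusev} also relates the lemma to sums of squares.
In the two-variable form, one subtracts a dissipation rate from the supply
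rate and divides by $s+t$. We borrow this step. The usual dissipation rate is
the square of a spectral factor. It has rank one, so the strict inequality
needs a further perturbation argument. We use instead a product whose
coefficient matrix is positive definite by a count of degrees. Up to scaling,
this matrix is the sum of rank-one Gram matrices that appears, for distinct
roots and for another purpose, in Chua \emph{et al.}
\cite[proof of Cor.~5.7]{chua}.

The contribution of this paper is a simpler proof of \cite[Thm.~1]{lawan}.
For one affine constraint of full relative degree:
\begin{enumerate}
\item We prove necessity of the frequency condition by taking the real and
imaginary parts of one vector. The obstruction that results is the known one
\cite{shorten}, \cite[Sec.~1]{king}, but it is read directly from the
frequency response, without passing through the spectral test.
\item We prove sufficiency by a closed formula for a strict solution of the
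KYP inequality. No separation, Riccati equation or perturbation is involved,
and the deepest result used is the fundamental theorem of algebra.
\item We do not assume that the modes are distinct or have disjoint spectra,
so no minimality test is needed. That minimality is dispensable is known from
the general theory \cite{rantzer,king}; here it costs no extra step.
\end{enumerate}

\section{Preliminaries}

\subsection{Notation}

Let $[n]:=\{1,\dots,n\}$, let $e_i$ be the $i$-th unit vector, and let $j$ be
the imaginary unit. The characteristic polynomial of a square matrix $F$ is
$p_F$. A star denotes the conjugate transpose, and $\bar f$ is the polynomial
$f$ with conjugated coefficients. A \emph{basis vector of degree $k$} is a
column $w(s)$ whose entries form a basis of the real polynomials of degree at
most $k$. Every polynomial of degree at most $k$ in each of $s$ and $t$ then
equals $w(s)^\top Xw(t)$ for exactly one matrix $X$. By uniqueness, $X$ is
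real if the polynomial is real, and symmetric if the polynomial is symmetric
in $s$ and $t$.

\subsection{Lyapunov Functions, Positive Realness and Passivity}

We use the terminology of \cite{lawan}.

\begin{definition}
Real square matrices $A_1,A_2$ admit a \emph{strong common quadratic Lyapunov
function} (SCQLF) if some $P=P^\top\succ0$ satisfies
$A_i^\top P+PA_i\prec0$ for $i=1,2$.
\end{definition}

Both matrices are then Hurwitz, because $A_iz=\lambda z$ with $z\neq0$ gives
$2\Real\{\lambda\}\,z^*Pz<0$.

\begin{definition}
A real-rational function $H$ is \emph{strongly strictly positive real} (SSPR)
if it is analytic in $\Real\{s\}\geq0$ and $\Real\{H(j\omega)\}$ has a
positive lower bound on $[-\infty,\infty]$.
\end{definition}

\begin{definition}
A system with scalar input $\varrho$ and output $q$ is \emph{very strictly
passive} (VSP) if there are $\delta,\varepsilon>0$, and a constant $\beta$
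depending only on the initial state, such that
\[
 \int_0^T\!\varrho q\,d\tau\geq\beta+
 \int_0^T\!(\delta\varrho^2+\varepsilon q^2)\,d\tau
\]
for all $T\geq0$ and all locally square-integrable $\varrho$.
\end{definition}

\subsection{The Safety Filter}

The plant is $\dot x=Ax+Bu$ with $x\in\R^n$ and $u\in\R^m$, and the
constraint is $c^\top x+d\geq0$.

\begin{assumption}\label{as:reldeg}
The constraint has relative degree $n$: $c^\top A^iB=0$ for
$0\leq i\leq n-2$, and $\Lambda:=c^\top A^{n-1}B\neq0$.
\end{assumption}

Fix a gain $K\in\R^{m\times n}$, a weight $G\succ0$ and slopes
$\alpha_1,\dots,\alpha_n>0$. Put $\varphi(s):=\prod_{i=1}^n(s+\alpha_i)$ and
$\alpha:=\varphi(0)$. The filter projects $-Kx$, in the norm defined by $G$,
onto the half-space of inputs satisfying
$c^\top\varphi(A)x+\Lambda u+\alpha d\geq0$. As in \cite{mestres,lawan}, let
$\Ld:=G^{-1}\Lambda^\top/(\Lambda G^{-1}\Lambda^\top)$ and
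\begin{equation}\label{eq:modes}
\begin{aligned}
 v_1&:=-B\Ld, & v_2^\top&:=c^\top\varphi(A)-\Lambda K,\\
 A_0&:=A-BK, & \Ac&:=A_0+v_1v_2^\top .
\end{aligned}
\end{equation}
The projection is $-Kx-\Ld\min\{0,v_2^\top x+\alpha d\}$, so the closed loop
is
\begin{equation}\label{eq:loop}
 \dot x=A_0x+v_1\min\{0,\,v_2^\top x+\alpha d\},
\end{equation}
with nominal mode $A_0$ and filtered mode $\Ac$. We abbreviate $p:=p_{A_0}$.
The auxiliary system of \cite{lawan} is
\begin{equation}\label{eq:sigma}
 \Sigma_h:\quad \dot z=\Ac z+v_1\varrho,\qquad q=v_2^\top z+\varrho,
\end{equation}
with transfer function $h_K(s):=1+v_2^\top(sI-\Ac)^{-1}v_1$.

\section{The Two Modes at Full Relative Degree}

Assumption~\ref{as:reldeg} serves to put both modes in companion form in the
same coordinates. The computation is standard, and it replaces the structural
results of \cite[Secs.~III and IV-A]{lawan}.

\begin{lemma}\label{lem:modes}
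Suppose Assumption~\ref{as:reldeg} holds. Then $p_{\Ac}=\varphi$, so $\Ac$ is
Hurwitz, and there is a basis vector $\psi$ of degree $n-1$ such that
\begin{equation}\label{eq:psi}
 \Ac\psi(s)+\varphi(s)v_1=s\psi(s)=A_0\psi(s)+p(s)v_1 .
\end{equation}
Moreover, $v_2^\top\psi+\varphi=p$ and $h_K=p/\varphi$.
\end{lemma}

\begin{proof}
Let $\Ob$ have rows $c^\top A^i$, $0\leq i<n$. It is invertible: a relation
$c^\top f(A)=0$ with $f$ monic of degree $k<n$, multiplied by $A^{n-1-k}B$,
would give $\Lambda=0$. Also $\Ob v_1=-e_n$, since $\Lambda\Ld=1$.

For $F\in\{\Ac,A_0\}$, the columns of $F-A$ lie in the range of $B$, so
$c^\top A^iF=c^\top A^{i+1}$ for $i\leq n-2$. Hence $\Ob F\Ob^{-1}$ is a
companion matrix, and $\mu(s):=[1,s,\dots,s^{n-1}]^\top$ satisfies
\[
 (sI-\Ob F\Ob^{-1})\mu(s)=p_F(s)e_n .
\]
For $F=\Ac$, the last row is given by
$c^\top A^{n-1}\Ac=c^\top A^n-\Lambda K-v_2^\top=c^\top(A^n-\varphi(A))$, so
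$p_{\Ac}=\varphi$. Thus $\psi:=-\Ob^{-1}\mu$ satisfies \eqref{eq:psi}.
Comparing the two ends of \eqref{eq:psi} gives $v_2^\top\psi+\varphi=p$.
Finally, $(sI-\Ac)^{-1}v_1=\psi/\varphi$ gives $h_K=p/\varphi$.
\end{proof}

\section{The Positive-Real Characterisation}

\subsection{The Frequency Polynomial and its Factors}

For real $\omega$, define
\begin{equation}\label{eq:Pi}
\begin{aligned}
 \Pi(\omega)&:=\Real\{p(j\omega)\varphi(-j\omega)\}\\
 &\phantom{:}=|\varphi(j\omega)|^2\Real\{h_K(j\omega)\}.
\end{aligned}
\end{equation}
This is a real, even, monic polynomial of degree $2n$. The function $h_K$ is
analytic in $\Real\{s\}\geq0$, and $\Real\{h_K(j\omega)\}$ is continuous on
the compact interval $[-\infty,\infty]$ with value $1$ at both ends.
Therefore
\begin{equation}\label{eq:test}
\begin{aligned}
 h_K\text{ is SSPR}
 &\iff \Real\{h_K(j\omega)\}>0\text{ on }[-\infty,\infty]\\
 &\iff \Pi\text{ has no real zero.}
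\end{aligned}
\end{equation}
In that case $\Pi(\omega)=\prod_{k=1}^n\big((\omega-a_k)^2+b_k^2\big)$, where
$a_k+jb_k$, with $b_k>0$, are the zeros in the upper half-plane, listed with
multiplicity. We then set
\begin{equation}\label{eq:S}
 S(s,t):=\prod_{k=1}^n\big((s-ja_k)(t+ja_k)+b_k^2\big),
\end{equation}
so that $S(j\omega,-j\omega)=\Pi(\omega)$.

\begin{lemma}\label{lem:product}
Suppose $\Pi$ has no real zero, and let $w$ be a basis vector of degree $n$.
Then $S(s,t)=w(s)^\top Qw(t)$ for a real matrix $Q=Q^\top\succ0$.
\end{lemma}

\begin{proof}
Expanding \eqref{eq:S} gives
$S(s,t)=\sum_{J\subseteq[n]}f_J(s)\bar f_J(t)$, where
\[
 f_J(s):=\prod_{k\in J}(s-ja_k)\prod_{k\notin J}b_k .
\]
Write $f_J=w^\top\ell_J$. Since $\deg f_J=|J|$ takes every value from $0$ to
$n$, the vectors $\ell_J$ span $\C^{n+1}$. Hence
$Q=\sum_J\ell_J\ell_J^*\succ0$. Since $\Pi$ is even, changing the sign of
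every $a_k$ only permutes the factors of \eqref{eq:S}. So $S$ is real, and
therefore so is $Q$.
\end{proof}

\subsection{The Equivalence}

The next theorem contains \cite[Thm.~1]{lawan}, which assumes in addition
that $d>0$, that $A_0\neq\Ac$, and that $p(-\alpha_i)\neq0$ for all $i$.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:reldeg} holds. For any $K\in\R^{m\times n}$ and
$G\succ0$, and with the notation \eqref{eq:modes}, the following are
equivalent.
\begin{enumerate}
\item The modes $\Ac$ and $A_0$ admit an SCQLF.
\item The function $h_K$ is SSPR; equivalently,
$\Real\{p(j\omega)/\varphi(j\omega)\}>0$ for all
$\omega\in[-\infty,\infty]$.
\item Some $P=P^\top\succ0$ satisfies
\[
 \M(P):=\begin{bmatrix}\Ac^\top P+P\Ac & Pv_1-v_2\\
 v_1^\top P-v_2^\top & -2\end{bmatrix}\prec0 .
\]
\end{enumerate}
If they hold, then $A_0$ is Hurwitz and $\Sigma_h$ is VSP. Moreover, with
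$\psi$ from Lemma~\ref{lem:modes} and $S$ from \eqref{eq:S}, a matrix $P$ for
both 1) and 3) is defined by
\begin{equation}\label{eq:P}
 \psi(s)^\top P\psi(t)
 =\frac{p(s)\varphi(t)+\varphi(s)p(t)-2S(s,t)}{s+t}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{1) $\Rightarrow$ 2).} If 2) fails, then by \eqref{eq:test} we have
$\Real\{h_K(j\omega)\}=0$ for some $\omega\in\R$. Write
$\psi(j\omega)/\varphi(j\omega)=x+jy$ with $x,y\in\R^n$. These are not both
zero, since the entries of a basis vector have no common zero. Divide
\eqref{eq:psi} at $s=j\omega$ by $\varphi(j\omega)$. The imaginary part of
the first equality and the real part of the second read
\begin{equation}\label{eq:pair}
 \Ac y=\omega x,\qquad A_0x=-\omega y .
\end{equation}
Thus $y^\top P\Ac y+x^\top PA_0x=0$ for every symmetric $P$, whereas an SCQLF
would make this sum negative.

\emph{2) $\Rightarrow$ 3).} The numerator in \eqref{eq:P} is real, symmetric,
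and of degree at most $n$ in each variable. At $(j\omega,-j\omega)$ it equals
$2\Pi(\omega)-2\Pi(\omega)=0$ for every real $\omega$, so it is divisible by
$s+t$. The quotient is real, symmetric, and of degree at most $n-1$ in each
variable. Hence \eqref{eq:P} defines a real symmetric $P$.

Let $w:=[\psi^\top,\varphi]^\top$, a basis vector of degree $n$. Using
$\Ac\psi+\varphi v_1=s\psi$ and $v_2^\top\psi+\varphi=p$, we obtain
\begin{align*}
 w(s)^\top\M(P)w(t)
 &=(s+t)\,\psi(s)^\top P\psi(t)\\
 &\quad-p(s)\varphi(t)-\varphi(s)p(t)\\
 &=-2S(s,t).
\end{align*}
So $\M(P)=-2Q\prec0$ by Lemma~\ref{lem:product}. In particular,
$\Ac^\top P+P\Ac\prec0$. As $\Ac$ is Hurwitz, $z^\top Pz$ decreases strictly
to zero along every nonzero solution of $\dot z=\Ac z$. Hence $P\succ0$.

\emph{3) $\Rightarrow$ 1).} With $q=v_2^\top z+\varrho$,
\begin{equation}\label{eq:form}
 \begin{bmatrix}z\\ \varrho\end{bmatrix}^{\!\top}\!\M(P)
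 \begin{bmatrix}z\\ \varrho\end{bmatrix}
 =2z^\top P(\Ac z+v_1\varrho)-2\varrho q .
\end{equation}
For $z\neq0$, the choice $\varrho=0$ gives $z^\top P\Ac z<0$, and the choice
$\varrho=-v_2^\top z$ gives $z^\top PA_0z<0$.

\emph{Stability and passivity.} By 1), $A_0$ is Hurwitz. The form
\eqref{eq:form} is negative definite, so it is at most
$-2\delta(\varrho^2+q^2)$ for some $\delta>0$. Along \eqref{eq:sigma}, its
first term is the derivative of $z^\top Pz\geq0$. Integration gives very
strict passivity with $\varepsilon=\delta$ and
$\beta=-\frac12z(0)^\top Pz(0)$.
\end{proof}

\begin{remark}
The classical construction \cite{kalman,qdf} corresponds to replacing
$S(s,t)$ in \eqref{eq:P} by $r(s)r(t)$, where $r(s)=\prod_k(s-ja_k+b_k)$ is
the stable spectral factor. Then $\M(P)$ has rank one and is only
semidefinite. The usual repair is to find a uniform margin in the frequency
inequality, subtract it, and factor the perturbed polynomial. The product
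\eqref{eq:S} makes this unnecessary. It is the mean of $r(s)\bar r(t)$ over
the $2^n$ sign choices in $r(s)=\prod_k(s-ja_k\pm b_k)$, which is the link
with \cite{chua}. Repeated zeros need no separate treatment.
\end{remark}

\subsection{Stability of the Closed Loop}

The stability theorem \cite[Thm.~2]{lawan} follows by the usual sector
argument, again without a nondegeneracy hypothesis.

\begin{corollary}\label{cor:ges}
Suppose Assumption~\ref{as:reldeg} holds, $d\geq0$, and $p/\varphi$ is SSPR.
Then the origin is a globally exponentially stable equilibrium of
\eqref{eq:loop}.
\end{corollary}

\begin{proof}
The right-hand side of \eqref{eq:loop} is globally Lipschitz. Since
$\alpha d\geq0$, the minimum in it equals $\kappa\,v_2^\top x$ for some
$\kappa=\kappa(x)\in[0,1]$. Thus $\dot x=(1-\kappa)A_0x+\kappa\Ac x$. Take
$P$ from Theorem~\ref{thm:main}, and $\gamma>0$ such that
$F^\top P+PF\preceq-\gamma P$ for both modes $F$. Then $V(x)=x^\top Px$
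satisfies $\dot V\leq-\gamma V$.
\end{proof}

\section{A Double-Integrator Example}

Both constructions can be checked by hand for $\dot x_1=x_2$, $\dot x_2=u$,
with $c=e_1$ and $\varphi(s)=(s+1)^2$. For $K=[k_1,k_2]$ we have $v_1=-e_2$,
$v_2^\top=[1,2]-K$, $\psi(s)=-[1,s]^\top$ and
\[
 \Ac=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\qquad
 A_0=\begin{bmatrix}0&1\\-k_1&-k_2\end{bmatrix}.
\]
The frequency polynomial is
$\Pi(\omega)=\omega^4+(2k_2-k_1-1)\omega^2+k_1$.

\subsection{A Certificate}

For $K=[4,\frac52]$, the polynomial $\Pi(\omega)=\omega^4+4$ has zeros
$\pm1\pm j$. Hence $S(s,t)=(st+2)^2+(s-t)^2$, and the quotient in
\eqref{eq:P} is $\frac{21}2+3(s+t)+\frac92st$. This gives
\[
 P=\frac12\begin{bmatrix}21&6\\6&9\end{bmatrix},\quad
 \M(P)=-\begin{bmatrix}6&0&0\\0&12&4\\0&4&2\end{bmatrix}\prec0 .
\]

\subsection{An Obstruction}

For $K=[36,12]$ we have $p(s)=(s+6)^2$, so both modes are Hurwitz, but
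$\Pi(\omega)=(\omega^2-4)(\omega^2-9)$. The zero $\omega=2$ gives
$x=\frac1{25}[3,-8]^\top$ and $y=\frac1{25}[4,6]^\top$. These satisfy
$\Ac y=2x$ and $A_0x=-2y$, as in \eqref{eq:pair}, so no SCQLF exists.

\section{Conclusions}

For a linear system with one affine constraint of full relative degree, the
characterisation of Lawan, Carrasco and Su follows from the companion
identity \eqref{eq:psi} and the zeros of $\Pi$. A real zero produces the
obstruction \eqref{eq:pair}. In the absence of real zeros, formula
\eqref{eq:P} produces a strict certificate. The argument factors a scalar
polynomial, and we make no claim for several constraints or for lower
relative degree.

\begin{thebibliography}{99}

\bibitem{ames}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function
based quadratic programs for safety critical systems,'' \emph{IEEE Trans.
Autom. Control}, vol.~62, no.~8, 2017.

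\bibitem{xiao}
W.~Xiao and C.~Belta, ``High-order control barrier functions,'' \emph{IEEE
Trans. Autom. Control}, vol.~67, no.~7, 2022.

\bibitem{mestres}
P.~Mestres, S.~S. Mousavi, and A.~D. Ames, ``Dynamical properties of safety
filters for linear systems and affine control barrier functions,''
arXiv:2603.17401, 2026.

\bibitem{lawan}
F.~Lawan, J.~Carrasco, and L.~Su, ``Safe stabilising full-order affine
control barrier functions for linear systems (extended),''
arXiv:2609.12990, 2026.

\bibitem{unifying}
R.~N. Shorten, O.~Mason, F.~O'Cairbre, and P.~Curran, ``A unifying framework
for the SISO circle criterion and other quadratic stability criteria,''
\emph{Int. J. Control}, vol.~77, no.~1, 2004.

\bibitem{history}
S.~V. Gusev and A.~L. Likhtarnikov, ``Kalman--Popov--Yakubovich lemma and the
$S$-procedure: A historical essay,'' \emph{Autom. Remote Control}, vol.~67,
no.~11, pp.~1768--1810, 2006.

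\bibitem{shorten}
R.~N. Shorten and K.~S. Narendra, ``On common quadratic Lyapunov functions
for pairs of stable LTI systems whose system matrices are in companion
form,'' \emph{IEEE Trans. Autom. Control}, vol.~48, no.~4, pp.~618--621,
2003.

\bibitem{king}
C.~King and M.~Nathanson, ``On the existence of a common quadratic Lyapunov
function for a rank one difference,'' \emph{Linear Algebra Appl.}, vol.~419,
2006; arXiv:math/0403467.

\bibitem{rantzer}
A.~Rantzer, ``On the Kalman--Yakubovich--Popov lemma,'' \emph{Syst. Control
Lett.}, vol.~28, no.~1, pp.~7--10, 1996.

\bibitem{vladu}
E.~Vladu, A.~Megretski, and A.~Rantzer, ``On integral linear constraints on
convex cones,'' arXiv:2604.01511, 2026.

\bibitem{kalman}
R.~E. Kalman, ``Lyapunov functions for the problem of Lur'e in automatic
control,'' \emph{Proc. Nat. Acad. Sci. U.S.A.}, vol.~49, pp.~201--205, 1963.

\bibitem{brockett}
R.~W. Brockett and J.~L. Willems, ``Frequency domain stability criteria,
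Part~I,'' \emph{IEEE Trans. Autom. Control}, vol.~10, no.~3, 1965.

\bibitem{qdf}
J.~C. Willems and H.~L. Trentelman, ``On quadratic differential forms,''
\emph{SIAM J. Control Optim.}, vol.~36, no.~5, pp.~1703--1749, 1998.

\bibitem{geest}
R.~van~der Geest and H.~Trentelman, ``The Kalman--Yakubovich--Popov lemma in
a behavioural framework,'' \emph{Syst. Control Lett.}, vol.~32, no.~5,
pp.~283--290, 1997.

\bibitem{gusev}
S.~V. Gusev, ``Kalman--Popov--Yakubovich lemma for ordered fields,''
\emph{Avtomat. i Telemekh.}, no.~1, pp.~23--41, 2014.

\bibitem{chua}
L.~Chua, D.~Plaumann, R.~Sinn, and C.~Vinzant, ``Gram spectrahedra,''
arXiv:1608.00234, 2016.

\end{thebibliography}

\end{document}
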